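# A SHORT PROOF OF BELLMAN'S THEOREM ON FUNCTIONAL EQUATIONS OF TYPE ONE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The object of this note is to simplify the proof of the principal theorem of Bellman's paper [1], his Theorem 1.

Let $D\subset\mathbb R^N$ contain the origin $\theta$, and let $S$ be a nonempty set. Given real functions $g,h$ on $D\times S$ and a map $T:D\times S\to D$, we seek a real function $f$ on $D$ with

$$
f(p)=\sup_{q\in S}\,[\,g(p,q)+h(p,q)f(T(p,q))\,]\quad(p\ne\theta),\qquad f(\theta)=0. \tag{1}
$$

The theorem concerns equations of "type one": $|h|\le1$, $T$ shrinks norms by a fixed factor, and $g$ is summably small near $\theta$. It asserts that exactly one solution is continuous at $\theta$, that successive approximations converge to it, and that it inherits continuity from the data. We allow $h$ to change sign, as Bellman does, and do not assume that the supremum is attained. One correction is needed: the initial approximation must vanish at $\theta$, as the solution does. Without this condition the assertion printed in [1] is false.

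Bellman obtains existence by summing the differences of consecutive approximations. He gives a second argument for uniqueness. Convergence from a general initial function requires a third, which he does not write out. The general fixed point theorem of Rincón-Zapatero [9, Theorem 2.5] is proved in the same three stages. Other extensions of Bellman's theorem are given in [3; 4; 7].

Here the three arguments are replaced by one inequality, which compares the approximations starting from zero with those starting from any other function $u$. Taking $u=0$ gives existence, taking $u$ to be a solution gives uniqueness, and leaving $u$ free gives convergence with an error bound. No series of consecutive differences, choice of maximizing decisions, or fixed point theorem is used.

The ingredients are old, and since the original proof is not long, the saving is modest. The comparison of two suprema is Bellman's. An a priori bound on the iterates like ours appears in [9, Lemma 2.4], and such bounds are also used to prove convergence in the line of work [3; 4; 7]. Comparing one iterate with all later ones at once is familiar from proofs of Banach's theorem. What we offer is the arrangement in which one estimate does all three jobs.

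The inequality is proved in §2 and the theorem in §3. These two sections contain the whole proof. In §4 we examine the hypotheses. The last two sections are independent of the others, and shorten the two long uniqueness proofs of [1], those of its Theorems 5 and 6.

**2. The basic estimate.** For a function $u$ on $D$ and $c>0$, write

$$
|u|_c=\sup_{p\in D,\ \|p\|\le c}|u(p)|\in[0,\infty],\qquad v(c)=\sup_{q\in S}|g(\cdot,q)|_c .
$$

Equation (1.1) is *of type one* if, for some $0<a<1$ and all $p,q,c$,

$$
|h(p,q)|\le1,\qquad \|T(p,q)\|\le a\|p\|,\qquad V(c):=\sum_{j=0}^\infty v(a^jc)<\infty. \tag{1}
$$

Bellman also requires that $v(c)<\infty$ and $g(\theta,q)=0$; both follow from the last condition. Note that $V(a^nc)\to0$ as $n\to\infty$, since it is the tail of a convergent series.

Put

$$
Bu(p)=\sup_{q\in S}\,[\,g(p,q)+h(p,q)u(T(p,q))\,],\qquad p\in D.
$$

If $u(\theta)=0$, then $Bu(\theta)=0$. Thus (1.1) says precisely that $Bf=f$ and $f(\theta)=0$.

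**LEMMA.** *Assume (1). Let $u$ be a real function on $D$ which is either bounded on bounded sets or a solution of (1.1). Then for all $n,k\ge0$ and $c>0$,*

$$
|B^{n+k}0-B^nu|_c\le V(a^nc)+|u|_{a^nc}. \tag{2}
$$

**Proof.** The first two conditions in (1) give

$$
|Bw|_c\le v(c)+|w|_{ac},\qquad |Bw-Bw'|_c\le|w-w'|_{ac}. \tag{3}
$$

The second inequality holds whenever $Bw$ and $Bw'$ are finite, since changing each term of a supremum by at most $\varepsilon$ changes the supremum by at most $\varepsilon$. The first shows that $B$ preserves boundedness on bounded sets, so all the iterates in (2) are finite. It also gives $|B^k0|_c\le V(c)$. Using the second inequality $n$ times, we get

$$
|B^{n+k}0-B^nu|_c\le|B^k0-u|_{a^nc}\le V(a^nc)+|u|_{a^nc}.\qquad\blacksquare
$$

**3. Equations of type one.** We can now prove Theorem 1 of [1].

**THEOREM 1.** *Let (1.1) be of type one.*

(i) *There is exactly one solution $f$ on $D$ which is continuous at $\theta$.*

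(ii) *If $u$ is bounded on bounded sets, continuous at $\theta$, and zero at $\theta$, then $B^nu\to f$ uniformly on bounded sets. In particular, this holds for the sequence starting from $B0=\sup_q g(\cdot,q)$.*

(iii) *Suppose that on each bounded part of $D$ the functions $g,h,T$ are continuous in $p$ uniformly in $q$, that is, they have a modulus of continuity independent of $q$. Then $f$ is uniformly continuous on each bounded part of $D$.*

**Proof.** By the Lemma with $u=0$, the sequence $B^n0$ is uniformly Cauchy on bounded sets. Call its limit $f$. By (2.3), $B(B^n0)\to Bf$, so $Bf=f$. Letting $k\to\infty$ in the Lemma gives

$$
|f-B^nu|_c\le V(a^nc)+|u|_{a^nc}. \tag{1}
$$

For $n=0$ and $u=0$ this reads $|f|_c\le V(c)$, so $f$ is zero and continuous at $\theta$.

Whenever $u$ is zero and continuous at $\theta$, the right side of (1) tends to zero as $n\to\infty$. This proves (ii). If such a $u$ is a solution, the left side is $|f-u|_c$ for every $n$, so $u=f$. This proves (i).

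For (iii), work on the set $\|p\|\le c$, and let $\omega$ be the common modulus of $g,h,T$ there. If $w$ is bounded and has the nondecreasing modulus $\sigma$, then every bracket in the definition of $Bw$ has the modulus $(1+|w|_c)\omega+\sigma\circ\omega$, and so does their supremum. Hence each $B^n0$ is uniformly continuous, and so is the uniform limit $f$. $\blacksquare$

**4. Remarks on the hypotheses.** None of these remarks is needed for Theorem 1.

*The initial function.* In [1] the condition $u(\theta)=0$ is omitted from (ii), and the iterates are said to converge. For $g=0$, $h=-1$, $T(p,q)=p/2$ and $u=1$, however, we have $B^nu=(-1)^n$.

When $h\ge0$, the iterates do converge pointwise without that condition, though not necessarily to $f$. To see this, let $\kappa$ be the constant function $u(\theta)$. By (2.3),

$$|B^nu-B^n\kappa|_c\le|u-\kappa|_{a^nc}\to0,$$

so it suffices to consider $B^n\kappa$. If $\kappa\ge0$, induction on $n$ gives $B^{n+1}\kappa\le B^n\kappa+v(a^nc)$ on $\|p\|\le c$, for all $c$. The bounded sequence $B^n\kappa(p)+V(a^nc)$ is therefore nonincreasing, and converges. If $\kappa<0$, the sequence $B^n\kappa(p)-V(a^nc)$ is nondecreasing in the same way.

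*Continuity.* If $D$ is closed, compactness shows that the hypothesis of (iii) is the same as continuity at each point, uniformly in $q$. For other regions this pointwise condition does not suffice. Let $D=(-1,1)\times\mathbb R$, $p=(x,y)$ and $q=1,2,\dots$, and put

$$
g=x\sin\frac1{1-x},\qquad h=\min\{1,(y-2)^+\},\qquad T=h\cdot\Big(1-\frac1{2\pi q+\min\{q|y-4|,\pi/2\}},\ 0\Big).
$$

This equation is of type one with $a=1/2$, and satisfies the pointwise condition. Yet $f(0,4)=0$, while $f(0,y)=1$ for all other $y\ge3$.

*Summability.* Replace the last condition of (2.1) by $v(c)<\infty$ and $g(\theta,q)=0$, and set $W(c)=\sup_k|B^k0|_c$. The proofs above remain valid with $W$ in place of $V$, provided that $W(c)\to0$ as $c\to0$. This condition is also necessary. Indeed, if a solution $f$ is continuous at $\theta$, then (2.3) gives $|B^k0-f|_c\le|f|_c$, whence $W(c)\le2|f|_c\to0$.

For example, let $D=[0,1]$, $T=p/2$, $h=-1$ and $g=\ell$, where $\ell(p)=1/(1-\log_2p)$ and $\ell(0)=0$. Each $B^k0$ is an alternating sum lying between $0$ and $\ell$, so our proof applies. The absolute differences of consecutive approximations at $p=1$ form the harmonic series, so the summation argument of [1] does not.

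*Contractions.* With the same $D$ and $T$, take $h=1$ and $g=\ell^2$. This equation is of type one, and

$$f(1)-B^n0(1)=\sum_{j>n}j^{-2}\ge\frac1{n+1}.$$

Since the convergence is not geometric, Theorem 1 cannot be obtained by making $B$ a contraction in a weighted supremum norm.

**5. Bellman's equation of the third type.** Let $P$ be the simplex of probability vectors $p=(p_0,\dots,p_m)$, with vertices $x_0,\dots,x_m$, and let $T_1,\dots,T_M$ map $P$ into itself. Put

$$
Lu(p)=\min\Big\{\sum_{k=0}^m p_ku(x_k),\ u(T_1p),\dots,u(T_Mp)\Big\},
$$

and consider the equation

$$
f(p)=1+Lf(p)\quad(p\ne x_0),\qquad f(x_0)=0. \tag{1}
$$

The next result is Theorem 5 of [1]. There, uniqueness is proved by a reduction to the vertices in four cases, followed by a comparison of optimal moves. We instead multiply one solution by a constant less than one. This device is classical for concave operators [6] and for the eikonal equation [5]. Concavity is applied to finite shortest path problems in [10, §8.3.5.1], and a general theory for infinite state spaces is given in [2].

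**THEOREM 2.** *Suppose that $\sum_{k\ge1}(T_lp)_k\le c_1<1$ for all $l$ and $p$. Then (1) has exactly one bounded solution, and it is at least $1$ for $p\ne x_0$.*

**Proof.** The operator $L$ preserves order, and $L(\lambda u+\mu)=\lambda Lu+\mu$ for constants $\lambda>0$ and $\mu$.

The successive approximations $f_n$ to (1) with $f_0=0$ are nondecreasing in $n$. Put $s_n=\sup f_n\le n$. Since $f_n(x_0)=0$,

$$
f_n(p)\le f_{n+2}(p)\le1+f_{n+1}(T_1p)\le2+c_1s_n .
$$

Hence $s_n\le2/(1-c_1)$, and $f_n$ has a bounded limit. The limit solves (1), because $L$ involves only a finite sum and a finite minimum. It is at least $f_1=1$ away from $x_0$.

Now let $f$ and $F$ be bounded solutions, let $0<\lambda<1$, and put $\mu=\sup(\lambda f-F)$. For $p\ne x_0$,

$$
\lambda f(p)=\lambda+L(\lambda f)(p)\le\lambda+LF(p)+\mu=F(p)+\mu-(1-\lambda).
$$

Both solutions vanish at $x_0$, so $\mu\le\max\{0,\ \mu-(1-\lambda)\}$. This forces $\mu\le0$. Letting $\lambda\to1$ gives $f\le F$, and symmetry gives $f=F$. $\blacksquare$

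**6. A game of survival.** Let $\alpha,\beta,\gamma,d$ be positive integers. For a function $u$ on the integers, put

$$
M_u(x)=\begin{pmatrix}u(x-1)&u(x+\alpha)\\ u(x+\gamma)&u(x-\beta)\end{pmatrix}.
$$

Write $\operatorname{val}$ for the value of a matrix game in mixed strategies, with the row player maximizing. The equation is

$$
f(x)=\operatorname{val}M_f(x)\quad(0<x<d),\qquad f(x)=0\quad(x\le0),\qquad f(x)=1\quad(x\ge d). \tag{1}
$$

The next result is Theorem 6 of [1]. The existence argument is Bellman's, as is the idea of examining the last point of greatest discrepancy. The rest is reduced to two short cases. General games of survival are treated by Milnor and Shapley [8].

**THEOREM 3.** *Equation (1) has exactly one solution with values in $[0,1]$.*

**Proof.** Iterate (1), starting from the indicator function of $x\ge d$. The value of a game is monotone and continuous in its entries. The iterates therefore increase to a solution $f$ with values in $[0,1]$, which is nondecreasing in $x$ and lies below every solution $F$ with values in $[0,1]$.

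Suppose that $\Delta=\max(F-f)>0$. Let $y$ be the largest integer at which this maximum is attained, and put $t=f(y)$. Then $0<y<d$ and $t<F(y)\le1$.

If $f(y-1)=t$, let $z$ be the largest integer with $f(z)=t$. Then $0<z<d$, the upper left entry of $M_f(z)$ is $t$, and both off-diagonal entries exceed $t$. For small $\varepsilon>0$, the row weights $(1-\varepsilon,\varepsilon)$ yield more than $t$ against either column. This contradicts $\operatorname{val}M_f(z)=t$.

If $f(y-1)<t$, consider $A=M_{F-\Delta}(y)$, whose value is $F(y)-\Delta=t$. Its diagonal entries are at most $f(y-1)<t$. By the choice of $y$, its off-diagonal entries are strictly smaller than those of $M_f(y)$. Choose column weights for which each row of $M_f(y)$ has average at most $t$. Each row of $A$ then has average less than $t$: either its off-diagonal entry has positive weight and the average has dropped, or the average equals its diagonal entry. This contradicts $\operatorname{val}A=t$.

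Hence $F=f$. $\blacksquare$
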